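# Entropy and Squared Risk in the Wicksell Problem for Bounded Radii without Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Wicksell problem, the distribution function $F$ of squared radii of balls is estimated from $n$ circles in a planar section. For smooth $F$, the integrated squared risk has order $n^{-1}\log n$. We show that this logarithm is an entropy. For every $F$ concentrated on a known interval $[a,1]$, $a>0$, and every $n$, the risk of an isotonic estimator equals $4m^2\pi^{-2}n^{-1}[H+O(1)]$. Here $m$ is the mean radius, $H$ is the Shannon entropy of $F(X)$ rounded to accuracy $n^{-1/2}$, $X$ is an observation, and the bound on the remainder depends only on $a$. A lower bound with the same leading term holds for the local minimax risk. Consequently, the efficiency constant is given by the Rényi information dimension of $F(X)$ whenever this dimension exists, and the rate $1/n$ is attainable exactly when the support of $F$ satisfies a weighted Beurling–Carleson condition. For estimating the derivative of order $1/2$, the lower bound on the radii can be replaced by a lower bound on their mean.

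## 1. INTRODUCTION

In the Wicksell problem [1], balls of random size lie in an opaque body, and only the circles that they leave on a cutting plane can be measured. Let $F$ be the distribution function of the squared radius of a ball. We assume that the radii are bounded and choose the unit of length so that $F$ is concentrated on $(0,1]$. The mass of a set $J$ is written $F(J)$, and $t_+^{-c}$ means $t^{-c}\mathbf 1\{t>0\}$.

The squared radii $X_1,\dots,X_n$ of the circles are independent copies of a random variable $X$ with distribution function $G$ and density

$$g(x)=\frac{AF(x)}{2m},\quad 0<x<1,\qquad\text{where}\quad A\mu(x)=\int (z-x)_+^{-1/2}d\mu(z),\quad m=m(F)=\int\sqrt z\,dF(z).\tag{1}$$

By the Fubini theorem, for every $F$ we have

$$V(y):=\int (x-y)_+^{-1/2}dG(x)=\frac{\pi}{2m}[1-F(y)].\tag{2}$$

Up to the factor $\sqrt\pi$, the function $V$ is the derivative of order $1/2$ of $G$.

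Golubev and Enikeeva [2] studied the risk $R^n(\widetilde F,F)=\mathbf E\|\widetilde F-F\|^2$, where $\|\cdot\|$ is the $\mathbf L_2$ norm. Over Sobolev neighborhoods of integer order $\beta\ge2$ of a distribution $F$, they found the locally minimax risk

$$\frac{4m^2}{\pi^2}\left(\frac{g(0)\|1-F\|^2}{2\beta-1}+\frac1{2\beta}\right)\frac{\log n}{n}.\tag{3}$$

The first term is the cost of estimating the single number $V(0)$. The second term is the cost of estimating the curve $V$, and the factor $1/(2\beta)$ does not depend on $F$ at all.

An integrated loss, unlike the loss at a point, makes sense without any smoothness. The distribution may be a mixture of many exact sizes, it may have gaps at all scales, or it may be singular. This leads to the question of this paper. *What replaces $(2\beta)^{-1}\log n$ for an arbitrary $F$, and for which $F$ does the logarithm disappear?*

We use the isotonic estimator of Groeneboom and Jongbloed [3]. For an integrable function $f$ on an interval $I$, let $\Pi_If$ be the right derivative of the least concave majorant of a primitive of $f$. Write $\Pi=\Pi_{[0,1]}$ and put

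$$K_x(y)=(x-y)_+^{-1/2},\qquad V_n=\frac1n\sum_{i=1}^nK_{X_i},\qquad \widehat V=\Pi V_n .$$

To pass from $V$ to $F$, we assume that $F$ belongs to the class $\mathcal F_a$ of all distributions on $[a,1]$, where $a\in(0,1)$ is known. This reduces the cost of estimating $V(0)$ to $O(1/n)$; we do not study the first term of (3). Let $V_n^a$ be obtained from $V_n$ by replacing it on $[0,a)$ with its mean over this interval. Define

$$\widehat V_a=\Pi V_n^a,\qquad \widehat F(y)=1-\widehat V_a(y)/\widehat V_a(0),\quad 0\le y<1 .$$

With $\widehat F(1)=1$, this is a distribution function in $\mathcal F_a$. Neither estimator has a smoothing parameter.

## 2. MAIN RESULTS

Let $H_N(F)$ be the Shannon entropy, in natural logarithms, of the random variable $\lfloor NF(X)\rfloor$. Note that the distribution function of the *balls* is evaluated at an observed *circle*. Put

$$N=\lceil\sqrt n\,\rceil,\qquad \mathcal E_n(F)=\frac{4m(F)^2}{\pi^2}H_N(F).$$

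Below, $C$ and $O(1)$ denote quantities bounded in terms of $a$ only. Further dependence is shown by a subscript.

**Theorem 1.** *Let $n\ge1$. For every $F$ on $(0,1]$ with $m(F)\ge\sqrt a$,*

$$\bigl|\,n\,\mathbf E\|\widehat V-V\|^2-H_N(F)\bigr|\le C.\tag{4}$$

*For every $F\in\mathcal F_a$,*

$$\bigl|\,nR^n(\widehat F,F)-\mathcal E_n(F)\bigr|\le C.\tag{5}$$

Since $F$ need not have derivatives, we define neighborhoods through masses of intervals. Let $B_{\varepsilon,\eta}(F_0)$ be the set of distributions $F$ on $(0,1]$ such that

$$|F(J)-F_0(J)|\le\varepsilon\,[F_0(J)+\eta]\quad\text{for every interval }J.$$

For $\eta=0$ this means $|dF/dF_0-1|\le\varepsilon$, so the statistician knows the support and the positions of all atoms. The choice $\eta=n^{-1/2}$ adds perturbations of the usual parametric size. Put

$$\mathcal R_n(F_0;\varepsilon,\eta)=\inf_{\widetilde F}\ \sup_{F\in B_{\varepsilon,\eta}(F_0)\cap\mathcal F_a}nR^n(\widetilde F,F),$$

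where the infimum is over all estimators.

**Theorem 2.** *There is $\varepsilon_0=\varepsilon_0(a)>0$ such that, for all $F_0\in\mathcal F_a$, $0<\varepsilon\le\varepsilon_0$, and $n\ge2$,*

$$\sup_{F\in B_{\varepsilon,n^{-1/2}}(F_0)\cap\mathcal F_a}nR^n(\widehat F,F)\le(1+C\varepsilon)\,\mathcal E_n(F_0)+C,\tag{6}$$

$$\mathcal R_n(F_0;\varepsilon,n^{-1/2})\ge(1-C\varepsilon)\,\mathcal E_n(F_0)-C_\varepsilon,\tag{7}$$

$$\mathcal R_n(F_0;\varepsilon,0)\ge(1-C\varepsilon)\,\mathcal E_n(F_0)-C_\varepsilon(\log n)^{2/3}.\tag{8}$$

*The same inequalities hold for estimating $V$, for every $F_0$ on $(0,1]$ with $m(F_0)\ge\sqrt a$. In that case $\widehat F$ is replaced by $\widehat V$, $\mathcal E_n(F_0)$ by $H_N(F_0)$, and the restriction to $\mathcal F_a$ is dropped.*

We take $\varepsilon_0$ so small that $C\varepsilon_0<1/2$. By (6) and (7), $\widehat F$ is locally asymptotically minimax at every $F_0\in\mathcal F_a$ with $H_N(F_0)\to\infty$, whatever the speed of this growth. We do not claim that the remainder in (8) is sharp.

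The limit $d(F)=\lim_{N\to\infty}H_N(F)/\log N$, when it exists, is the information dimension of $F(X)$ in the sense of Rényi [4].

**Corollary 1.** *Let $F\in\mathcal F_a$ and assume that $d(F)$ exists. Then*

$$\lim_{n\to\infty}\frac{nR^n(\widehat F,F)}{\log n}=\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{\mathcal R_n(F;\varepsilon,0)}{\log n}=\frac{4m^2}{\pi^2}\cdot\frac{d(F)}2,$$

*where the inner limit may be taken as either the upper or the lower one. If the local exponent*

$$\gamma(x)=\lim_{s\to0}\frac{\log F([x-s,x+s])}{\log s}\in[1,\infty]$$

*exists for Lebesgue-almost all $x$, then $d(F)$ exists and equals $\int\gamma(x)^{-1}dG(x)$.*

Thus the role of $\beta$ in the second term of (3) is taken by the harmonic mean of $\gamma(X)$.

**Corollary 2.** *For $F\in\mathcal F_a$ and $0<\varepsilon\le\varepsilon_0$, the following are equivalent:*

1. $R^n(\widehat F,F)=O(1/n)$ *as* $n\to\infty$;
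2. $\mathcal R_n(F;\varepsilon,n^{-1/2})$ *is bounded in* $n$;
3. $F(X)$ *is a discrete random variable with finite entropy;*
4. $\displaystyle\int\log\frac1{\operatorname{dist}(x,\operatorname{supp}F)}\,dG(x)<\infty$.

With Lebesgue measure in place of $G$, the last condition defines the Beurling–Carleson sets of function theory [5].

**Remark 1.** Here are three examples in $\mathcal F_a$.

- If $F'>0$ almost everywhere on $\operatorname{supp}F$, then $d(F)=G(\operatorname{supp}F)$.
- Let $F$ be the law of $a+(1-a)\sum_k2^{-k}\epsilon_k$, where the $\epsilon_k$ are independent Bernoulli variables with parameter $p\in(0,1)$, $p\ne1/2$. By the law of large numbers for binary digits, $\gamma=-\frac12\log_2[p(1-p)]>1$ almost everywhere on $[a,1]$. Hence $d(F)=G([a,1])/\gamma$. As $p\to0$, the function $F$ becomes rougher, yet $d(F)\to0$.
- If the support has upper box dimension less than $1$, condition 4 holds by the Hölder inequality, since $g\in\mathbf L_{3/2}$. In particular, every distribution on an affine copy of the middle-thirds Cantor set is estimated with risk $O(1/n)$.

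The closest earlier results, apart from [2], concern a fixed point. The pointwise limit law of $\widehat V$ was found in [3] for smooth $F$, and efficient kernel estimators on Hölder classes of order greater than $1/2$ were constructed in [6]. Gili, Jongbloed, and van der Vaart showed that the isotonic estimator adapts to a power-type behavior of $F$ at the point [7], and that it has the rate $n^{-1/2}$ inside an interval of constancy [8]. We know of no earlier evaluation of the integrated risk that covers singular or discrete distributions. Our theorems neither contain nor contradict (3): the neighborhoods differ, and known smoothness $\beta>1$ can reduce the constant.

Two ideas in the proofs are borrowed. Wang and Woodroofe [9], following Kiefer and Wolfowitz, compared the concave majorant with a linear interpolant on a uniform grid when $F'$ is continuous and positive. We make an $\mathbf L_2$ comparison on the grid of quantiles. The use of the van Trees inequality follows [2, 6]. For isotonic regression with independent errors, signal-dependent risk bounds up to constant factors are given in [10, 11, 12].

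## 3. PROOF OF THEOREM 1

We show that $\widehat V$ has nearly the same risk as a histogram of $V_n$ whose cells are the unknown quantile intervals of $F$. The variance of this histogram is the entropy.

Throughout, $m\ge\sqrt a$, so that $\pi/2\le V(0)\le C$. Put $\xi=V_n-V$, and let $\bar f_J$ be the mean of $f$ over an interval $J$. The density $g$ may be unbounded. We control it by

$$\omega(x)=\int|z-x|^{-1/2}dF(z),\qquad \omega_J=\int\bigl(|J|+\operatorname{dist}(z,J)\bigr)^{-1/2}dF(z).$$

We have $g\le C\omega$ and $\omega\ge1$ on $(0,1)$. By the Jensen inequality, $\int_0^1\omega^p\le C_p$ for $1\le p<2$. Directly from the definitions,

$$\omega_J\le\min\Bigl(|J|^{-1/2},\ \inf_J\omega\Bigr),\qquad \omega_J\le(|I|/|J|)^{1/2}\omega_I\quad\text{for }J\subset I.\tag{9}$$

Put $\psi(t)=\log(e/t)$ for $0<t\le1$ and $\psi(t)=t^{-4/3}$ for $t\ge1$.

**Lemma 1.** *If $1\le p<2$ and $c$ lies in the closure of an interval $J$, then*

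$$\int\omega^p(x)\,\psi\Bigl(\frac{|x-c|}{|J|}\Bigr)dx\le C_p|J|\,\omega_J^p .$$

**Proof.** By the Minkowski integral inequality and a change of scale, it suffices to check that

$$\int|z-x|^{-p/2}\psi(|x|)\,dx\le C_p(1+|z|)^{-p/2}.$$

The integral is bounded for $|z|\le2$, since $p/2<1$ and $\psi$ belongs to every $\mathbf L_s$, $1\le s<\infty$. For $|z|>2$, the region $|x-z|\ge|z|/2$ contributes at most $C|z|^{-p/2}$. Its complement contributes at most $C_p|z|^{-4/3}|z|^{1-p/2}$. △

Consider any points $0=q_0\le q_1\le\dots\le q_{N+1}=1$ and the cells $I_j=[q_j,q_{j+1})$, of lengths $\ell_j$. Sums over cells omit the empty ones. Let $\ell(x)$ be the length of the cell containing $x$, and let $\delta(x)$ be the distance from $x$ to the nearer endpoint of this cell. Let $P$ be the operator of averaging over cells. Put

$$\mathcal H(F)=\sum_jG(I_j)\log\frac1{G(I_j)},\qquad M(x)=\sum_j\left[\psi\Bigl(\frac{|x-q_j|}{\ell_j}\Bigr)+\psi\Bigl(\frac{|x-q_{j+1}|}{\ell_j}\Bigr)\right].$$

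The function $M$ is a variant of the Marcinkiewicz integral [13, Ch. I]. Lemma 1 and (9) give

$$\int_0^1\omega^pM\le C_p\sum_j\ell_j\omega_{I_j}^p\le C_p\int_0^1\omega^p\le C_p,\qquad1\le p<2.\tag{10}$$

**Lemma 2.** *For every partition, each of the quantities*

$$\mathbf E\log\frac1{\ell(X)},\qquad\mathbf E\log\frac1{\delta(X)},\qquad n\,\mathbf E\|P\xi\|^2$$

*equals $\mathcal H(F)+O(1)$. Moreover, $\mathbf E\|P\xi\|^4\le CN$.*

**Proof.** The first quantity minus $\mathcal H(F)$ equals $\int Pg\log Pg$. By the Jensen inequality, this lies between $0$ and $\int g^{3/2}\le C$. The second claim follows from $0\le\log(\ell/\delta)\le M$ and (10).

Next, $n\mathbf E\|P\xi\|^2=\mathbf E\|PK_X\|^2-\|PV\|^2$, and $\|PV\|\le C$. Let $x$ be an interior point of $I_i$. The cell $I_i$ contributes at most $4$ to $\|PK_x\|^2$, and the cells to its right contribute nothing. The cells to its left contribute at most $\int_0^{q_i}K_x^2=\log[x/(x-q_i)]$.

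For a cell $I_j$ on the left, put $t=\ell_j/(x-q_{j+1})$. Then $\int_{I_j}K_x^2=\log(1+t)$, while the contribution of $I_j$ is at least $t/(1+t)$. The difference is at most $\min\{t^2,\log(1+t)\}\le\psi(1/t)$. Therefore

$$\log\frac{x}{\ell(x)}-M(x)\le\|PK_x\|^2\le\log\frac1{\delta(x)}+4 .$$

Since $g\in\mathbf L_{3/2}$, the Hölder inequality gives $\sup_c\mathbf E|X-c|^{-1/4}\le C$. In particular, $\mathbf E\log(1/X)\le C$, and the third claim follows. Finally,

$$\mathbf E\|P\xi\|^4\le16\,\mathbf E\|PK_X\|^4\le C\,\mathbf E\,\delta(X)^{-1/4}\le CN.\quad△$$

**Lemma 3.** *Let $J\subset J'\subset[0,1]$ be intervals. If $|J'|\le2|J|$, then $\mathbf E(\bar\xi_J-\bar\xi_{J'})^2\le C\omega_J/n$. In general, for every $y\in J$,*

$$\mathbf E|\bar\xi_J-\bar\xi_{J'}|^3\le C\Bigl(\frac{\omega(y)}n\Bigr)^{3/2}\log^3\frac{e|J'|}{|J|}+\frac{C}{n^2|J|}.$$

**Proof.** Fix $c\in J$ and put $t=|x-c|/|J|$. The mean of $K_x$ over $J$ is at most $C|J|^{-1/2}\min(1,t^{-1/2})$. If $|J'|\le2|J|$, the mean value theorem shows that the means over $J$ and $J'$ differ by at most $C|J|^{-1/2}\min(1,t^{-3/2})$. Lemma 1 now gives the first claim.

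In general, join $J$ to $J'$ by an increasing chain of intervals whose lengths at most double at each step. This gives

$$\mathbf E(\bar\xi_J-\bar\xi_{J'})^2\le Cn^{-1}\omega(y)\log^2(e|J'|/|J|).$$

By Lemma 1 and (9), the mean of $K_X$ over $J$ has third moment at most $C|J|^{-1/2}\omega_J\le C/|J|$. The same bound holds for $J'$. It remains to use the Rosenthal inequality [14]: for the average $\bar Y$ of $n$ independent copies of $Y$,

$$\mathbf E|\bar Y-\mathbf EY|^3\le C(\operatorname{Var}Y/n)^{3/2}+Cn^{-2}\mathbf E|Y|^3.\quad△$$

For the rest of this section, take the quantiles

$$q_j=\inf\{y:F(y)\ge j/N\},\qquad1\le j\le N.\tag{11}$$

Then $\lfloor NF\rfloor=j$ on $I_j$, so $\mathcal H(F)=H_N(F)$. The step function $V^0$ equal to $V(0)(1-j/N)$ on $I_j$ satisfies $|V-V^0|\le C/N$.

We need two standard properties of $\Pi_I$ (see [15, 16]).

- On $\mathbf L_2(I)$, it is the projection onto the cone of nonincreasing functions. Hence $f\mapsto\|\Pi_If\|$ is subadditive and $\|\Pi_If\|\le\|f\|$. Also, $\Pi_I$ preserves means and commutes with adding constants.
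- If an absolutely continuous $W$ majorizes a primitive of $f$ and agrees with it at both ends of $I$, then

$$\|\Pi_If\|\le\|\Pi_IW'\|\le\|W'\|.\tag{12}$$

The first inequality in (12) is the Hardy–Littlewood–Pólya inequality for two nonincreasing functions with ordered primitives and equal integrals.

Let $\widetilde V$ equal $\Pi_{I_j}V_n$ on each cell $I_j$. Its primitive lies between the primitive of $V_n$ and the least concave majorant of the latter. Hence

$$\widehat V=\Pi\widetilde V.\tag{13}$$

**Lemma 4.** *We have $\widetilde V=V+P\xi+\zeta$, where $P\zeta=0$ and $\mathbf E\|\zeta\|^2\le C/n$. If $F\in\mathcal F_a$, the same holds when $\widetilde V$ is constructed from $V_n^a$.*

**Proof.** We have $\zeta=(\widetilde V-PV_n)+(PV-V)$. Thus $P\zeta=0$, and the second term is bounded by $C/N$.

Fix a cell $I=[q,q')$. Let $E_i$ be averaging over its $2^i$ dyadic subintervals, and put $\xi^{(i)}=E_{i+1}\xi-E_i\xi$. The primitives of $E_iV_n$ converge uniformly to that of $V_n$, so $\Pi_IE_iV_n\to\Pi_IV_n$ almost everywhere. Subadditivity and the Fatou lemma give, with norms taken on $I$,

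$$\|\widetilde V-PV_n\|\le\|V-PV\|+\sum_{i\ge0}\|\Pi_I\xi^{(i)}\|.\tag{14}$$

Let $J$ be a dyadic subinterval of generation $i$, with midpoint $t_J$ and left half $J^-$. On $J$, the primitive of $\xi^{(i)}$ is a triangle of signed height $c_J=\frac12|J|(\bar\xi_{J^-}-\bar\xi_J)$. By Lemma 3 and (9),

$$\mathbf Ec_J^2\le C|J|^22^{i/2}\omega_I/n.$$

Let $W_J$ be the triangular function with base $I$ and height $|c_J|$ at $t_J$. Apply (12) with $W=\max_JW_J$, noting that $\|W'\|^2\le\sum_J\|W_J'\|^2$. We obtain

$$\mathbf E\|\Pi_I\xi^{(i)}\|^2\le\sum_J\mathbf Ec_J^2\Bigl(\frac1{t_J-q}+\frac1{q'-t_J}\Bigr)\le C(i+1)2^{-i/2}\frac{|I|\,\omega_I}{n}.$$

By (14) and the Minkowski inequality, the cell contributes at most $C|I|(1+\omega_I)/n$ to $\mathbf E\|\widetilde V-PV_n\|^2$. The sum over cells is at most $C/n$.

If $F\in\mathcal F_a$, then $[0,a)\subset I_0$, so $PV_n^a=PV_n$. On $I_0$, the primitive of $V_n^a$ lies below the least concave majorant of the primitive of $V_n$. By (12), replacing $V_n$ with $V_n^a$ does not increase $\|\widetilde V-PV_n\|$. △

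The next lemma shows that $\widetilde V$ is almost monotone, even after half of the signal is removed. Let $\mathcal K$ be the cone of nonincreasing functions in $\mathbf L_2(0,1)$, and put $Z=\operatorname{dist}(\widetilde V-V/2,\mathcal K)$.

**Lemma 5.** *For both versions of $\widetilde V$, we have $\mathbf EZ^2\le C/n$.*

**Proof.** The levels of $V^0/2$ decrease by $\alpha=V(0)/(2N)\ge\pi/(4N)$ when $j$ increases by one. By Lemma 4, it suffices to construct random variables $\chi_0,\dots,\chi_N$ such that

$$|\chi_{j+1}-\chi_j|\le\alpha,\qquad\mathbf E\sum_j\ell_j(\chi_j-\bar\xi_{I_j})^2\le C/n.\tag{15}$$

Choose $k^*$ with $2^{k^*-1}\le N<2^{k^*}$. Let $U$ be uniform on $\{0,\dots,2^{k^*}-1\}$ and independent of the data. Group the indices $j$ into *$k$-blocks* according to the value of $\lfloor(j+U)/2^k\rfloor$. Let $B_k(j)$ be the union of the cells in the $k$-block of $j$. Then $B_0(j)=I_j$ and $B_{k^*+1}(j)=[0,1)$. For $0\le k\le k^*$, put

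$$\Delta_k(j)=\bar\xi_{B_k(j)}-\bar\xi_{B_{k+1}(j)},\qquad t_k(j)=\operatorname{dist}\bigl(j+U+\tfrac12,\ 2^k\mathbb Z\bigr),$$

with $\Delta_k(j)=0$ if $B_k(j)$ is empty. Let $\Delta_k^\flat(j)$ be the projection of $\Delta_k(j)$ onto the interval with endpoints $\pm\alpha(k+2)^{-2}t_k(j)$.

Within a $k$-block, $\Delta_k$ is constant and $t_k$ has increments of size at most one. On both sides of a boundary between blocks, $t_k=1/2$. Hence all increments of $\Delta_k^\flat$ have size at most $\alpha(k+2)^{-2}$. It follows that

$$\chi_j=\bar\xi_{[0,1)}+\sum_{k=0}^{k^*}\Delta_k^\flat(j)$$

satisfies the first condition in (15). For a nonempty cell, $\bar\xi_{I_j}-\chi_j=\sum_k(\Delta_k-\Delta_k^\flat)(j)$.

Regard $\Delta_k$, $t_k$, and $B_k$ as functions of $y$ through the index of its cell, and put $\lambda_k=\log(e|B_{k+1}|/|B_k|)$. The inequality $(|x|-s)_+^2\le|x|^3/s$ and Lemma 3, applied conditionally on $U$, give

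$$\mathbf E\|\Delta_k-\Delta_k^\flat\|^2\le\frac{C(k+2)^2}{\alpha}\left[n^{-3/2}\,\mathbf E\int_0^1\frac{\omega^{3/2}\lambda_k^3}{t_k}\,dy+n^{-2}\,\mathbf E\int_0^1\frac{dy}{|B_k|}\right].$$

The last integral is the number of nonempty sets $B_k$, which is at most $CN2^{-k}$. For the first integral, use the Hölder inequality with exponents $7/6$, $14$, and $14$, together with

$$\int_0^1\omega^{7/4}\le C,\qquad\int_0^1\lambda_k^{42}\le C\int_0^1\frac{|B_{k+1}|}{|B_k|}\,dy\le2C,\qquad\mathbf E\,t_k(j)^{-14}\le C2^{-k}.$$

Thus $\mathbf E\|\Delta_k-\Delta_k^\flat\|^2\le C(k+2)^22^{-k/14}/n$. Summing the square roots over $k$ proves (15). △

**Proof of Theorem 1.** Put $\varphi=\widetilde V-\Pi\widetilde V$. Since $\mathcal K$ is a convex cone, $\langle\varphi,\Pi\widetilde V\rangle=0$ and $\langle\varphi,v\rangle\le0$ for $v\in\mathcal K$. Hence

$$\|\varphi\|^2+\tfrac12|\langle\varphi,V\rangle|=\langle\varphi,\widetilde V-V/2\rangle\le\|\varphi\|Z.$$

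This gives $\|\varphi\|\le Z$, so the left-hand side is at most $Z^2$. Consequently, for $0\le c\le2$,

$$0\le\|\widetilde V-cV\|^2-\|\Pi\widetilde V-cV\|^2=\|\varphi\|^2+2c|\langle\varphi,V\rangle|\le8Z^2.\tag{16}$$

Take $c=1$. Since $\|\widetilde V-V\|^2=\|P\xi\|^2+\|\zeta\|^2$, relation (4) follows from (13), (16), and Lemmas 2, 4, and 5.

To prove (5), construct $\widetilde V$ from $V_n^a$, so that $\Pi\widetilde V=\widehat V_a$, and put $c=\widehat V_a(0)/V(0)$. Then

$$\|\widehat F-F\|^2=\frac{4m^2}{\pi^2c^2}\|\widehat V_a-cV\|^2,\qquad\widehat V_a(0)=\sup_{a\le t\le1}\frac1t\int_0^tV_n .$$

The function $x\mapsto\int_0^tK_x$ has variation at most $4$, and $V$ is nonincreasing and constant on $[0,a)$. Therefore $|c-1|\le C\sup|G_n-G|$, where $G_n$ is the empirical distribution function. We use the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbf P\{\sup|G_n-G|>t\}\le2e^{-2nt^2}$ [17]. It gives $\mathbf E(c-1)^2\le C/n$. It also shows that the event $\Omega=\{|c-1|\le n^{-1/4}/2\}$ fails with probability at most $2e^{-\sqrt n/C}$. Since $\|\widehat F-F\|\le1$, the complement of $\Omega$ contributes $O(1/n)$ to the risk.

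On $\Omega$, use (16) and the identity

$$\|\widetilde V-cV\|^2=\|P\xi\|^2-2(c-1)\langle\xi,PV\rangle+\|\zeta-(c-1)V\|^2 .$$

Here $\langle\xi,PV\rangle$ is a centered average of $n$ independent bounded variables. So the last two terms have absolute expectation $O(1/n)$. Finally, Lemma 2 and the bound $H_N\le\log(N+1)$ give

$$\mathbf E\,\bigl|c^{-2}\mathbf 1_\Omega-1\bigr|\,\|P\xi\|^2\le Cn^{-1/4}\,\mathbf E\|P\xi\|^2+C\bigl(N\,\mathbf P(\Omega^c)\bigr)^{1/2}\le C/n .$$

Thus $R^n(\widehat F,F)=4m^2\pi^{-2}\mathbf E\|P\xi\|^2+O(1/n)$, and Lemma 2 yields (5). △

## 4. LOWER BOUND

We first check that the entropy is stable on our neighborhoods. Choose $\varepsilon_0$ small enough that $m(F)\ge\sqrt a/2$ on all of them, which is possible by the first claim of the next lemma. The results of Section 3 then apply with $a/4$ in place of $a$.

**Lemma 6.** *Let $m(F_0)\ge\sqrt a$, $\eta\le n^{-1/2}$, and $F\in B_{\varepsilon,\eta}(F_0)$. Then $|m(F)/m(F_0)-1|\le C\varepsilon$. For every partition into at most $6\sqrt n/\varepsilon$ cells,*

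$$|\mathcal H(F)-\mathcal H(F_0)|\le C\varepsilon\,\mathcal H(F_0)+C.$$

**Proof.** If $f\ge0$ and all sets $\{f>t\}$ are intervals, integration over $t$ gives

$$\Bigl|\int f\,d(F-F_0)\Bigr|\le\varepsilon\int f\,dF_0+\varepsilon\eta\sup f .$$

The choice $f(z)=\sqrt z$ on $[0,1]$ proves the first claim. Now take $f(z)=\int_{I_j}(z-x)_+^{-1/2}dx$, which increases to $2\sqrt{\ell_j}$ and then decreases. By (1),

$$|G(I_j)-G_0(I_j)|\le C\varepsilon\,G_0(I_j)+C\varepsilon\eta\sqrt{\ell_j}.$$

Multiply by $\log(1/\ell_j)$, sum over $j$, and use $\sqrt\ell\log(1/\ell)\le1$ and Lemma 2. △

Inequality (6) follows at once. On each cell of the quantile partition (11) of $F_0$, a function $F\in B_{\varepsilon,n^{-1/2}}(F_0)$ varies by at most $4/N$. Hence $H_N(F)\le\mathcal H(F)+\log5$, and we apply Lemma 6 and Theorem 1. The argument for $V$ is the same.

We prove (7) and (8) together. Put $Q=\lceil4\sqrt n/\varepsilon\rceil$. From now on, $q_j$ and $I_j$ refer to the quantile partition of $F_0$ with $Q$ in place of $N$. Each new cell meets at most two of the old ones, so

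$$\mathcal H(F_0)=H_Q(F_0)\ge H_N(F_0)-\log2.\tag{17}$$

For $0\le j<Q$, let $\mu_j$ be the image of Lebesgue measure on $(j/Q,(j+1)/Q]$ under the quantile function of $F_0$. It has mass $1/Q$ and is carried by $[q_j,q_{j+1}]$. We distinguish two cases.

- If $\eta=0$, keep these measures and put $\Lambda=\log Q$.
- If $\eta=n^{-1/2}$, replace each $\mu_j$, $j\ge1$, by the uniform measure of the same mass on $[q_j,q_{j+1}]$ (an atom if the endpoints coincide). Put $\Lambda=1$.

Define

$$F_*=\sum_j\mu_j,\qquad\mu_\theta=\sum_j(1+\theta_j)\mu_j,\qquad F_\theta=\frac{\mu_\theta}{\mu_\theta([0,1])},\qquad|\theta_j|\le\varepsilon/3 .$$

We have $|dF_\theta/dF_*-1|\le\varepsilon$. In the first case $F_*=F_0$, and in the second $\sup|F_*-F_0|\le1/Q$. So all $F_\theta$, including $F_*$, belong to $B_{\varepsilon,\eta}(F_0)$. They belong to $\mathcal F_a$ if $F_0$ does.

Below, $m$, $g$, and $\omega$ refer to $F_*$, and $u=AF_*=2mg$. Let the $\theta_j$ be independent with density $(3/\varepsilon)\cos^2(3\pi t/2\varepsilon)$ on $[-\varepsilon/3,\varepsilon/3]$. Its Fisher information is $9\pi^2/\varepsilon^2$.

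We bound the Bayes risk at each point $y$ separately, using a direction in the parameter space adapted to $y$. Put $\Gamma(y)=\int(z-y)_+^{-3/4}dF_*(z)$. Fix $y$, not a grid point, with $u(y)>0$ and with $\Gamma(y)$ and $\omega(y)$ finite. This holds for $G$-almost all $y$. Define

$$r=\Bigl(\frac{\varepsilon u(y)}{\Gamma(y)}\Bigr)^4\le\varepsilon^4,\qquad\rho=\tfrac14\min(\varepsilon r,\,y),\qquad\kappa=\frac{\varepsilon^5}{\Lambda\,\omega(y)}\le1 .$$

The part of $F_*$ in $(y,y+r]$ contributes at most $r^{1/4}\Gamma(y)=\varepsilon u(y)$ to $u(y)$. Hence $y+r<q_Q$. Keeping only the mass to the right of $y+r$, we also obtain

$$u(x)\ge(1-\varepsilon)\,u(y)\,(1+|x-y|/r)^{-1/2},\qquad x\le y+r.\tag{18}$$

A logarithmic peak at $y$ can be imitated by our family only at scales where the nearby cells are short. We therefore discard all other scales. With $\delta_j=\operatorname{dist}(y,I_j)$, put

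$$\nu(s)=\sum_{j:\,\delta_j<s}\Bigl(\frac{\ell_j}s\Bigr)^2,\qquad S=\{s\in(0,\rho]:\nu(s)\le\kappa\},\qquad L=L(y)=\int_S\frac{ds}s .$$

The next lemma shows that few scales are lost.

**Lemma 7.** *We have $\int_0^1g(y)L(y)\,dy\ge\mathcal H(F_*)-C_\varepsilon\Lambda^{2/3}$.*

**Proof.** Let $\delta_j'$ be the distance from $y$ to the nearer endpoint of $I_j$. For $s>\delta(y)$, the conditions $\delta_j<s$ and $\delta_j'<s$ are equivalent, and

$$\mathbf 1\{\nu(s)>\kappa\}\le\kappa^{-2/3}\sum_{j:\,\delta_j'<s}\min(1,\ell_j/s)^{4/3}.$$

Indeed, this is clear if one of these cells has $\ell_j\ge s$, and otherwise the sum is at least $\nu(s)^{2/3}$. Integration against $ds/s$ gives

$$L(y)\ge\log\frac{\rho}{\delta(y)}-\kappa^{-2/3}M(y).$$

By (10),

$$\int g\,\kappa^{-2/3}M\le C_\varepsilon\Lambda^{2/3}\int_0^1\omega^{5/3}M\le C_\varepsilon\Lambda^{2/3}.$$

Also, $\int g\log(\Gamma/u)\le\int_0^1\Gamma/(2m)\le C$ and $\int g(y)\log(1/y)\,dy\le C$. Hence $\int g\log(1/\rho)\le C_\varepsilon$. It remains to apply Lemma 2. △

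Now define the peak, the direction $h$, and the corresponding perturbation:

$$w(z)=\int_S\Bigl(1-\frac{|z-y|}s\Bigr)_+\frac{ds}s,\qquad h_j=Q[w(q_j)-w(q_{j+1})],\qquad\sigma=\sum_{j<Q}h_j\mu_j,\qquad\widetilde w(z)=\sigma((z,\infty)).$$

We have $w(y)=L$ and $w(0)=w(q_Q)=0$. Thus $\sigma$ has total mass zero. On $I_j$, the function $\widetilde w$ is monotone and lies between $w(q_j)$ and $w(q_{j+1})$.

The Lipschitz constant of $w$ on $I_j$ is at most $b_j/\ell_j$, where

$$b_j=\ell_j\int_{S\cap(\delta_j,\infty)}\frac{ds}{s^2}.$$

If $s\in S$ and $s>\delta_j$, then $\ell_j\le s\le\rho$. So $b_j\le1$, and all cells with $b_j>0$ lie in $[y-2\rho,y+2\rho]\subset(0,q_Q)$. Write $b_j^2$ as twice an integral over $s<s'$, and extend the integration in $s'$ to $(s,\infty)$. This gives

$$\sum_jb_j^2\le2\int_S\nu(s)\frac{ds}s\le2\kappa L.\tag{19}$$

Since $|\widetilde w-w|\le b_j$ on $I_j$, we also have

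$$|h_j|\le Qb_j,\qquad\widetilde w(y)\ge L-1,\qquad\operatorname{supp}\widetilde w\subset[y-2\rho,y+2\rho],\qquad\int|\widetilde w|\le5\rho.\tag{20}$$

The following estimate is proved in the Appendix. The integral is taken over the set where $u>0$.

**Lemma 8.** *We have*

$$\int_0^1\frac{(A\sigma)^2}{u}\,dx\le\frac{(1+C\varepsilon)\pi^2L+C}{u(y)}.$$

**Proof of Theorem 2.** It remains to prove the lower bounds. Let $g_\theta=A\mu_\theta/(2m_\theta)$ be the density of an observation under $F_\theta$, where $m_\theta=\int\sqrt z\,d\mu_\theta$. Let $\partial_h$ denote differentiation in the direction $h$, and let $I_\theta$ be the variance of $\partial_h\log g_\theta(X)$. The support of $g_\theta$ does not depend on $\theta$, and this score is bounded. The van Trees inequality [18] states that, for every statistic $T$ and every smooth function $\phi$,

$$\mathbf E\,(T-\phi(\theta))^2\ge\frac{(\mathbf E\,\partial_h\phi)^2}{n\,\mathbf EI_\theta+9\pi^2\varepsilon^{-2}\sum_jh_j^2},\tag{21}$$

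where the expectations include averaging over $\theta$.

The score equals $A\sigma/A\mu_\theta$ minus its mean. By Lemma 8,

$$I_\theta\le\int_0^1\frac{(A\sigma)^2}{2m_\theta A\mu_\theta}\,dx\le\frac{\pi^2}{4m^2g(y)}\bigl[(1+C\varepsilon)L+C\bigr].$$

By (19) and (20), the second term in the denominator of (21) is at most $Cn\varepsilon^{-4}\kappa L\le Cn\varepsilon L/u(y)$.

Take $\phi(\theta)=1-F_\theta(y)$. Since $\sigma$ has mass zero, $\partial_h\phi=\widetilde w(y)/\mu_\theta([0,1])$. Then (20) and (21) give, for every estimator $\widetilde F$,

$$n\,\mathbf E\,[\widetilde F(y)-F_\theta(y)]^2\ge\frac{4m^2}{\pi^2}\,g(y)\bigl[(1-C\varepsilon)L(y)-C\bigr].\tag{22}$$

For $L\le1$ this is trivial. Integrate (22) over $y$ and use Lemma 7. Then return from $F_*$ to $F_0$ by Lemma 6 and (17). The minimax risk is at least the Bayes risk, and $\log Q\le C_\varepsilon\log n$. This proves (7) and (8).

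For estimating $V$, take $\phi(\theta)=\pi\mu_\theta((y,1])/(2m_\theta)$. By (20) and the inequality $\rho\le y/4$,

$$|\partial_hm_\theta|=\Bigl|\int\frac{\widetilde w(z)}{2\sqrt z}\,dz\Bigr|\le1 .$$

Hence $\partial_h\phi\ge\pi(L-C)/(2m_\theta)$. We obtain the analog of (22) without the factor $4m^2/\pi^2$ and finish in the same way. △

## APPENDIX

**Proof of Lemma 8.** For $x>y+4\rho$, we have $A\sigma(x)=0$. For $x<y-4\rho$, integration by parts and (20) give $|A\sigma(x)|\le C\rho(y-x)^{-3/2}$. In the same region, (18) gives $1/u(x)\le C[(y-x)/\rho]^{1/2}/u(y)$. So this region contributes at most $C/u(y)$.

On the remaining interval $|x-y|\le4\rho$, inequality (18) gives $u(x)\ge(1-2\varepsilon)u(y)$. Put $\tau=Q^{-2}$ and write $A=A_1+A_2$, where

$$A_1\mu(x)=\int_{z>x}(z-x+\tau)^{-1/2}d\mu(z).$$

The kernel of $A_2$ is nonnegative, does not exceed the kernel of $A$, and has integral $2\sqrt\tau=2/Q$. By the Cauchy–Schwarz inequality, $(A_2\sigma)^2\le u\sum_jh_j^2A_2\mu_j$. Therefore

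$$\int\frac{(A_2\sigma)^2}{u}\,dx\le\frac2{Q^2}\sum_jh_j^2\le4\kappa L\le\frac{4\varepsilon^5L}{u(y)}.\tag{23}$$

For $A_1$ we use the Fourier transform $\hat f(\lambda)=\int f(z)e^{-i\lambda z}dz$. Rotating the contour of integration onto the imaginary axis gives

$$\Bigl|\int_0^\infty\frac{e^{i\lambda t}\,dt}{\sqrt{t+\tau}}\Bigr|\le\int_0^\infty\frac{e^{-|\lambda|t}\,dt}{(t^2+\tau^2)^{1/4}}\le\min\Bigl(\sqrt{\frac\pi{|\lambda|}},\ \frac1{|\lambda|\sqrt\tau}\Bigr).$$

Since $\sigma=-d\widetilde w$, the Plancherel theorem yields $\|A_1\sigma\|\le[\widetilde w]$, where the norm is taken on $\mathbb R$ and

$$[f]^2=\frac12\int\min(|\lambda|,1/\tau)\,|\hat f(\lambda)|^2d\lambda .$$

The function $(1-|z|)_+$ has the nonnegative Fourier transform $k(\lambda)=4\lambda^{-2}\sin^2(\lambda/2)$, and $\int_0^\infty k=\pi$. Hence

$$|\hat w(\lambda)|=\int_Sk(s\lambda)\,ds\le\frac\pi{|\lambda|},\qquad\int|\hat w(\lambda)|\,d\lambda=2\pi L.$$

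Consequently, whatever the set $S$,

$$[w]^2\le\pi^2L.\tag{24}$$

It remains to bound $p=\widetilde w-w=\sum_jp_j$, where $p_j=p\mathbf 1_{I_j}$. The identity

$$\int\frac{1-\cos\lambda t}{t^2+\tau^2}\,dt=\frac\pi\tau\bigl(1-e^{-\tau|\lambda|}\bigr)$$

and the Plancherel theorem imply

$$[p]^2\le C\iint\frac{[p(z+t)-p(z)]^2}{t^2+\tau^2}\,dz\,dt\le2C\sum_j\iint\frac{[p_j(z+t)-p_j(z)]^2}{t^2+\tau^2}\,dz\,dt .$$

The second inequality holds because at most two of the differences are nonzero for any $z$ and $t$.

In both cases, $|p_j|\le b_j$ and the variation of $p_j$ is at most $4b_j$. So the integral of the numerator over $z$ is at most $Cb_j^2\min(|t|,1)$, and the $j$th double integral is at most $Cb_j^2\log Q$.

If $\eta=n^{-1/2}$, then $\widetilde w$ is the linear interpolant of $w$ on the grid, and $p_j$ is Lipschitz on $\mathbb R$ with constant $2b_j/\ell_j$. The integral over $z$ is then at most $Cb_j^2\min(t^2/\ell_j,\ell_j)$, and the $j$th double integral is at most $Cb_j^2$.

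By (19), in either case $[p]^2\le C\Lambda\kappa L\le C\varepsilon^5L$. Combining this with (23) and (24) by the triangle inequality, we get

$$\Bigl(\int_{|x-y|\le4\rho}\frac{(A\sigma)^2}u\,dx\Bigr)^{1/2}\le(1+C\varepsilon)\,\pi\sqrt{\frac L{u(y)}}.\quad△$$

**Proof of Corollaries 1 and 2.** The limits in Corollary 1 follow from (5), (6), and (8), since $\log N\sim\frac12\log n$. By (5)–(7), each of conditions 1 and 2 in Corollary 2 is equivalent to $\sup_NH_N(F)<\infty$. This is equivalent to condition 3. Indeed, $H_N(F)$ does not exceed the entropy of $F(X)$ and converges to it along $N=2^k$, the entropy of a nondiscrete variable being infinite.

For the remaining claims, put

$$s_N(x)=\inf\{s>0:F([x-s,x+s])\ge1/N\}.$$

Let $\ell_N$ and $\delta_N$ be the functions $\ell$ and $\delta$ for the partition (11). The closure of each nonempty cell $I_j$, $j<N$, has $F$-mass at least $1/N$, and its interior has $F$-mass at most $1/N$. Also, $G(I_N)=0$. Hence $\delta_{2N}\le s_N\le\ell_N$ holds $G$-almost everywhere. Since $H_N\le H_{2N}\le H_N+\log2$, Lemma 2 gives

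$$H_N(F)=\mathbf E\log\frac1{s_N(X)}+O(1).\tag{25}$$

As $N\to\infty$, $s_N(x)$ decreases to $\operatorname{dist}(x,\operatorname{supp}F)$. By monotone convergence, $H_N(F)$ is bounded if and only if condition 4 holds.

Finally, if $\gamma(x)$ exists, then $\log(1/s_N(x))/\log N\to1/\gamma(x)$. By (1), $G(J)\le C\sqrt{|J|}$ for every interval $J$. Therefore

$$\mathbf P\{s_N(X)<t\}\le\mathbf P\{\delta_{2N}(X)<t\}\le CN\sqrt t,$$

and so $\mathbf E[\log(1/s_N(X))-2\log N]_+\le C$. Thus the variables $\log(1/s_N(X))/\log N$ are uniformly integrable, and (25) gives $d(F)=\mathbf E\,\gamma(X)^{-1}$. △
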